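# Harmonics of Necessity: Fourier Features Emerge in Every Fixed Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that whatever a neural network of fixed size knows about a product in a finite group is accounted for by a bounded number of Fourier features in its weights. The network receives learned embeddings of two group elements $a,b$. It may have real weights, any depth, attention, and any standard activation function. We show that there is a unitary representation $\rho$, of dimension independent of the group, that can be read from both embeddings to arbitrary precision, and such that the network cannot distinguish the event $ab=c$ from the event $\rho(a)\rho(b)=\rho(c)$. Hence, on every invariant task, the network does essentially no better than the best predictor based on $\rho$. Nothing is assumed about training, identifiability or exact invariance. As a consequence, a fixed architecture can reach one percent accuracy on a class of groups if, and only if, these groups have faithful representations of bounded dimension. The restriction on size is necessary: logarithmically many neurons can solve modular addition without any readable Fourier feature.

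**Keywords:** Invariant neural networks, harmonic analysis, group representations, o-minimality

## 1 Introduction and Related Work

Networks trained on tasks with symmetries tend to develop Fourier features. Transformers embed integers on circles in order to add them modulo $p$ (Nanda et al., 2023), and networks composing permutations develop irreducible representations of the symmetric group (Chughtai et al., 2023). The circuits built on these features vary from one model to another (Zhong et al., 2023), but the features keep reappearing. This suggests a cause that depends neither on the architecture nor on the optimizer.

Marchetti et al. (2024) proposed invariance as that cause. They proved that the weights of an invariant model are harmonics of the group, provided that the weights are complex and that the function determines them up to unitary transformations. They asked whether the phenomenon extends to real weights and to other computational primitives, such as attention.

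Subsequent work has taken two routes. Shahverdi et al. (2026) extended the identifiability argument to all the layers of an exactly equivariant network. Identifiability, however, is not established for deep ReLU or softmax attention networks. The second route analyzes training on group composition, through margin maximization (Morwani et al., 2024) or gradient dynamics (Kunin et al., 2025; Marchetti et al., 2026; He et al., 2026). It describes the learned weights in detail, but for two-layer networks with polynomial activations.

In this work, we give an answer that applies to all standard architectures at once. The mechanism is a mismatch of sizes: the group is large, while the network combining the embeddings is fixed. Our only assumption on this network is that it is *tame*, i.e., definable in an o-minimal structure.

The proof draws on several earlier ideas. A subset of a group whose translates have bounded VC dimension is governed by a few harmonics (Alon et al., 2019; Sisask, 2021; Conant et al., 2022). Averages of VC classes are controlled by their Gaussian width (Ben Yaacov, 2009). Tame families admit cell decompositions built from random samples (Chernikov and Starchenko, 2018), and our construction also recalls the statistically equivalent blocks of Tukey (1947). Bounded VC dimension alone cannot imply our results, since the sets $\{(a,b) : ab=c\}$ have VC dimension at most one in every group. Our additional ingredient is a way of eliminating the weights of a tame model, one at a time, in favor of order statistics.

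### 1.1 Overview of Results

The main result can be stated informally as follows.

**Informal Theorem 1** (Theorem 6 and Corollary 7). *Fix a tame architecture and a tolerance $\delta$. Any pair of embeddings of any finite group contains a representation $\rho$ of bounded dimension with the following property. For all weights and all invariant tasks, the accuracy of the network exceeds that of the best function of $\rho(a)\rho(b)$ by at most $\delta$. For group composition,*
$$\text{accuracy}\le \frac{1}{|\ker\rho|}+\delta .$$

Here, "contains" means that $\rho$ is a linear readout of simple probes of the embeddings, to any precision, and that the number of probes does not depend on the group. Thus, beating chance forces a non-trivial harmonic, and accuracy above $1/2+\delta$ forces a faithful family of harmonics.

This yields a zero-one law for the groups that a fixed network can multiply.

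**Informal Theorem 2** (Corollary 8). *If the groups in a class have faithful representations of bounded dimension, then a single ReLU architecture multiplies all of them perfectly. Otherwise, no tame architecture attains any fixed positive accuracy on all of them.*

Lastly, we quantify the role of size. For ReLU networks with $m$ neurons, fixed embedding dimension and perfect accuracy, harmonics appear with strength $2^{-O(m)}$ (Theorem 9). This rate is optimal, because $O(\log|G|)$ neurons suffice to hide the harmonics behind a discrete logarithm (Proposition 10).

## 2 Mathematical Background

### 2.1 Harmonic Analysis on Groups

Let $G$ be a finite group. Averages over finite sets are uniform, and $\|f\|^2=\mathbb E_g|f(g)|^2$. Matrices carry the Frobenius norm unless stated otherwise. We denote by $\mathrm{Irr}(G)$ the set of irreducible unitary representations, or *harmonics*, and by $d_\pi$ the dimension of $\pi$. The Fourier transform $\hat f(\pi)=\mathbb E_g f(g)\pi(g)^\dagger$ satisfies
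$$f(g)=\sum_\pi d_\pi\,\mathrm{tr}\big(\pi(g)\hat f(\pi)\big),\qquad \|f\|^2=\sum_\pi d_\pi\|\hat f(\pi)\|^2 .$$
For $\Sigma\subseteq\mathrm{Irr}(G)$, we write $f_\Sigma$ for the first sum restricted to $\Sigma$. The translate $L_hf(g)=f(hg)$ has transform $\hat f(\pi)\pi(h)$. For a normal subgroup $N$, the average $E_Nf(g)=\mathbb E_{e\in N}f(eg)$ is the orthogonal projection onto the harmonics that are trivial on $N$. Parseval's identity also gives
$$\big|\mathbb E_{a,c}\,f(a)f'(c)\,r(a^{-1}c)\big|\le\|f\|\,\|f'\|\,\max_\pi\|\hat r(\pi)\|_{\rm op}.\tag{1}$$

We will use Jordan's theorem: a finite subgroup of $\mathrm U(D)$ has a commutative subgroup of index bounded in terms of $D$. This subgroup is diagonalizable, so it is generated by at most $D$ elements.

### 2.2 Tame Geometry

**Definition 3.** An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets, is closed under Boolean operations, products and coordinate projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals.

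There is such a structure containing the graphs of $\exp$ and $\mathrm{erf}$ (Wilkie, 1996; Speissegger, 1999). We fix one and call its sets *tame*. A function is tame if its graph is, and a family $(S_u)_{u\in\mathbb R^p}$ is tame if $\{(u,\omega):\omega\in S_u\}$ is. Every finite network built from arithmetic operations, ReLU, GELU, sigmoid, softmax, max-pooling and layer normalization is tame, jointly in its weights and inputs.

We need three standard facts (van den Dries, 1998).

- Sets defined by first-order formulas from tame sets are tame, and tame sets are Borel.
- In a tame family of subsets of $\mathbb R$, the number of boundary points is uniformly bounded.
- Every tame family has finite VC dimension.

### 2.3 Metric Entropy

The *Gaussian width* of a set $\mathcal F$ of real functions on $G$ is
$$w(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\ |G|^{-1/2}\sum_g\Gamma_g f(g),$$
where the $\Gamma_g$ are independent standard Gaussians. A *$t$-net* is a subset of $\mathcal F$ that comes within distance $t$ of every element of $\mathcal F$. In the following inequalities (Haussler, 1995; Vershynin, 2018, Chapters 7 and 8), and throughout, $C$ denotes an absolute constant.

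- *Haussler.* A family of sets with VC dimension at most $V\ge1$, whose pairwise symmetric differences have density greater than $\epsilon$, has at most $(C/\epsilon)^V$ members.
- *Dudley.* A family of indicator functions with VC dimension at most $V$ has width at most $C\sqrt V$.
- *Sudakov.* Every $\mathcal F$ has a $t$-net of size at most $\exp(C\,w(\mathcal F)^2/t^2)$.

## 3 Theoretical Results

The group $G$ acts on pairs by $g\cdot(a,b)=(ag^{-1},gb)$. Two pairs lie in the same orbit exactly when they have the same product. Therefore, an *invariant task* consists of predicting $\lambda(ab)$, for some labeling $\lambda$ of $G$. Group composition is the case $\lambda(c)=c$.

The network accesses a pair through two *embeddings* $x,y\colon G\to\mathbb R^d$. These are arbitrary maps, and they constitute the weights of the first layer.

A network on signals over $G$, as considered by Marchetti et al. (2024), restricts to this setting. Indeed, translating the signal $\delta_{a^{-1}}+2\delta_b$ induces the action above, and a first layer $W$ sends this signal to $W(a^{-1})+2W(b)$.

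**Definition 4.** A *tame model* is a tame function $\varphi\colon\mathbb R^p\times\mathbb R^{2d}\to\mathbb R$ of the weights $u$ and the embedded input $\omega$. We set $S_u=\{\omega:\varphi(u,\omega)>0\}$. For probability measures $\nu,\mu$ on $\mathbb R^{2d}$, we define
$$\mathrm{dist}_\varphi(\nu,\mu)=\sup_{u\in\mathbb R^p}|\nu(S_u)-\mu(S_u)|.$$

Let $(a,b)$ be uniform in $G\times G$. We denote by $\nu_c$ the law of $(x(a),y(b))$ given $ab=c$. For a representation $\rho$, we denote by $\nu_c^\rho$ its law given only $\rho(a)\rho(b)=\rho(c)$.

At this level of generality, the embeddings need not equal harmonics. A network can ignore some coordinates and undo non-linear distortions of the others. We therefore ask whether harmonics can be read from the embeddings.

**Definition 5.** Let $\mathcal T$ be a tame family of subsets of $(\mathbb R^d)^{1+\ell}$. A *$\mathcal T$-probe* of $y$ is a function on $G$ of the form
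$$s(b)=\mathbf 1\big[(y(g_0bh_0),\dots,y(g_\ell bh_\ell))\in X\big],$$
where $X\in\mathcal T$ and $g_j,h_j\in G$ are fixed. It is a *single-token* probe if $g_0=h_0=1$ and $X$ constrains only the first vector.

A probe has a bounded description, so it cannot memorize a function on a large group. Proposition 10 below exhibits embeddings on which no probe detects any non-trivial harmonic. We can now state our main result.

**Theorem 6.** *Let $\varphi$ be a tame model and $\delta\in(0,1)$. There exist $D\in\mathbb N$ and a tame family $\mathcal T$ with the following property. For every finite group $G$ and all embeddings $x,y$, there is a unitary representation $\rho$ of $G$, of dimension at most $D$, such that:*

1. *The model sees the product only through $\rho$:*
$$\mathbb E_c\ \mathrm{dist}_\varphi(\nu_c,\nu^\rho_c)\le\delta .$$
2. *The embeddings contain $\rho$. For every $n\geq 1$, there are $\mathcal T$-probes $s_1,\dots,s_n$ of $y$ and matrices $C_1,\dots,C_n$ with*
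$$\mathbb E_b\Big\|\rho(b)-\sum_{j=1}^n s_j(b)\,C_j\Big\|^2\le\frac Dn ,$$
*and the same holds for $x$.*
3. *Either $\rho$ is trivial, or it has a non-trivial irreducible component $\pi$ with $\|\hat s(\pi)\|,\|\hat s'(\pi)\|\ge1/D$, for some single-token $\mathcal T$-probes $s$ of $x$ and $s'$ of $y$.*

All proofs are given in Appendix A. The strength of the first item lies in the order of its operations. The supremum over the weights is taken inside the average over $c$, so every orbit may use its own weights. This is what allows us to treat classifiers with arbitrarily many classes.

A *tame classifier* assigns to the label $k$ the logit $\Lambda(\theta,z_k,x(a),y(b))$. Here $\Lambda$ is a tame function, $\theta$ collects the shared weights, and $z_k$ is a learned output vector. Its *accuracy* is the fraction of pairs for which $\lambda(ab)$ has the strictly largest logit. We denote by $\mathrm{Acc}_\lambda(\rho)$ the best accuracy with which $\lambda(ab)$ can be predicted by an arbitrary function of $\rho(a)\rho(b)$.

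**Corollary 7.** *Fix a tame classifier and $\delta\in(0,1)$. There exist $D$ and $\mathcal T$ such that, for all $G,x,y$, there is a representation $\rho$ of dimension at most $D$ that satisfies items 2 and 3 of Theorem 6 and*
$$\text{accuracy}\le\mathrm{Acc}_\lambda(\rho)+\delta$$
*for every invariant task $\lambda$ and all $\theta,z_k$. For group composition, $\mathrm{Acc}_\lambda(\rho)=1/|\ker\rho|$.*

The probes in item 2 must be allowed to consult several tokens. For example, overwrite $y$ with a constant on a random half of a large cyclic group. A perfect classifier retains accuracy at least $1/2$, but no function of $y(b)$ alone reproduces a non-trivial harmonic accurately.

### 3.1 Extensions

The embeddings may be computed by encoders of any size. Only their dimension and the network that combines them are fixed.

Corollary 7 also holds for products of any fixed number of tokens. To see this, freeze all but two adjacent tokens and absorb them into $\theta$ and $\lambda$. The representation $\rho$ depends on neither.

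Lastly, $x$ and $y$ may be independent random maps. The proof is unchanged, except that the average in Equation (3) also runs over independent copies of $x$ and $y$, one for each index $j$. Probes then use a fresh copy for each token, item 2 holds in expectation, and item 3 concerns mean responses. This covers recurrent networks composing uniformly random elements, with $x(a)$ the hidden state after a prefix whose product is $a$. Their hidden states must contain harmonics, with bounds independent of the length of the sequence.

### 3.2 Examples

#### 3.2.1 Transformers and Deep Networks

Fix any transformer or multi-layer perceptron, and apply Corollary 7.

- If the network adds modulo a prime $p$ with accuracy above $1/p+\delta$, then some wave $e^{2\pi i kb/p}$ with $k\neq0$ can be read from both embeddings to arbitrary precision.
- For the symmetric group $S_n$ with $n$ large, $\rho$ factors through the sign. On every invariant task, the network does at most $\delta$ better than the parity of $ab$.
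- For bitwise addition in $C_2^n$, the network does at most $\delta$ better than $D$ parity checks.
- For the Heisenberg group modulo a prime $p>D$, the kernel of $\rho$ contains the center. The accuracy of composition is at most $1/p+\delta$.

#### 3.2.2 Contrastive Learning

Say that two inputs *match* if a tame encoder maps them within distance $r$ of each other. Suppose that independent inputs from a common random orbit match with probability at least $\alpha$. Suppose also that inputs from any two distinct orbits match with probability at most $\beta$. Include $r$ and one of the two inputs among the weights $u$. Then Theorem 6 gives
$$\alpha-\beta\le \frac{1}{|\ker\rho|}+\delta .$$
In particular, if $\alpha-\beta>1/2+\delta$, then the embeddings contain a faithful representation. This is a counterpart of the theorem of Marchetti et al. (2024) for arbitrary tame architectures and loosely invariant models.

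### 3.3 Group Classification

**Corollary 8.** *For a class $\mathcal G$ of finite groups, the following are equivalent.*

1. *There are a tame classifier and $\epsilon>0$ such that, for each $G\in\mathcal G$, some embeddings and weights attain accuracy at least $\epsilon$ on group composition.*
2. *The same holds for a ReLU architecture and $\epsilon=1$.*
3. *The groups in $\mathcal G$ have faithful unitary representations of bounded dimension.*

Chughtai et al. (2023) proposed that networks compose group elements by multiplying representation matrices. Corollary 8 shows that, at bounded size, no other algorithm reaches more groups, even if it may err on 99% of the inputs.

### 3.4 Explicit Bounds

We do not estimate $D$ in general. For ReLU networks, a different argument gives explicit constants and needs just one single-token probe. Below, the neurons may be arranged in any feed-forward manner, and the logits are arbitrary affine functions of the inputs and the neurons.

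**Theorem 9.** *Suppose that a ReLU network with $m$ neurons and embedding dimension $d$ has accuracy $1$ on composition in $G$. Then there is an intersection $Y\subseteq\mathbb R^d$ of at most $m$ half-spaces with the following property. Let $s(b)=\mathbf 1[y(b)\in Y]$, and let $N$ be the common kernel of the harmonics $\pi$ with*
$$\|\hat s(\pi)\|_{\rm op}\ge2^{-Cd(m+d)} .$$
*Then every solvable subgroup of $N$ has order less than $2^{m+2}$.*

In particular, if $G$ is commutative and $|G|\ge2^{m+2}$, then some non-trivial harmonic appears with at least this strength. The exponential dependence on $m$ cannot be improved.

**Proposition 10.** *Let $q$ be prime, let $G=\mathbb F_q^\times\simeq C_{q-1}$, and let $x(a)=y(a)\in\{1,\dots,q-1\}$ be the integer representing $a$.*

1. *A ReLU network with $O(\log q)$ neurons has accuracy $1$ on composition.*
2. *For every tame family $\mathcal T$ of subsets of $\mathbb R^k$, every $\mathcal T$-probe $s$ and every non-trivial harmonic $\chi$, we have $|\hat s(\chi)|=O_{\mathcal T}(q^{-1/(3k)})$.*

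A Boolean combination of boundedly many probes is again a probe, for a larger tame family. Hence no non-trivial harmonic of this embedding is readable in the sense of Theorem 6. The example also shows that tameness is needed, since the single non-tame logit $\cos(2\pi(x(a)y(b)-c)/q)$ solves the task.

## 4 Conclusions, Limitations, and Future Work

We showed that a fixed tame network cannot beat the majority baseline on an invariant task unless its embeddings contain harmonics, and that a bounded number of them accounts for all of its accuracy. This holds for real weights and attention, and for any training procedure.

The results are informative when the group is large compared with the network. Experiments often use networks that are large compared with the group. Proposition 10 shows that accuracy alone does not force Fourier features in that regime, so an explanation there must involve training or regularization.

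Moreover, our probes are non-linear. We prove that the harmonics are present and sufficient, and we do not identify the circuit that acts on them.

Two questions remain open. The first is to find the optimal growth of $D$ for attention networks. The second is whether, for shallow networks, harmonics appear with strength polynomial in the inverse of the width.

## Appendix A. Proofs of Theoretical Results

### A.1 Proof of Theorem 6

We need two lemmas. Let $\Omega=\mathbb R^{2d}$. For a tame set $T\subseteq\Omega^{1+\ell}$ and Borel probability measures $\nu,\mu$ on $\Omega$, put
$$\Delta_T(\nu,\mu)=\big|(\nu\otimes\mu^{\otimes\ell})(T)-\mu^{\otimes(1+\ell)}(T)\big| .$$
The first lemma replaces a tame family by finitely many tests. It is essential that each test uses only one sample from $\nu$, so that its acceptance probability is linear in $\nu$.

**Lemma 11.** *Let $(S_u)_{u\in\mathbb R^p}$ be a tame family of subsets of $\Omega^{1+\ell}$, and let $\delta\in(0,1)$. There are finitely many tame sets $T_i\subseteq\Omega^{1+\ell_i}$ such that, for all $\nu,\mu$,*
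$$\sup_u\Delta_{S_u}(\nu,\mu)>\delta\quad\Longrightarrow\quad\max_i\Delta_{T_i}(\nu,\mu)>4^{-p}\delta .$$

*Proof.* We use induction on $p$, the case $p=0$ being trivial. It suffices to construct finitely many tame families with $p-1$ parameters, independent of $\nu$ and $\mu$, such that some member has $\Delta>\delta/4$ whenever some $S_u$ has $\Delta>\delta$.

*Construction.* Write $u=(v,t)$. After a semialgebraic change of variable, we may assume that $t$ ranges over $(0,1)$. Set $S_{v,0}=S_{v,1}=\emptyset$ and $Z=\Omega^{1+\ell}$.

For $\zeta\in Z$, the set $\{t:\zeta\in S_{v,t}\}$ has at most $K$ boundary points in $(0,1)$, where $K\ge1$ is independent of $v$ and $\zeta$. List them in increasing order and pad the list with $1/2$. This gives tame functions $\beta_1(v,\zeta),\dots,\beta_K(v,\zeta)$ with values in $(0,1)$.

Let $\eta=\delta/(36K)$. Let $L\geq1/\eta$ be an integer to be fixed below, and put $n=KL$. Given $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_L)\in Z^L$, sort the $n$ numbers $\beta_i(v,\zeta_k)$ as $t_1\le\dots\le t_n$, and set $t_0=0$ and $t_{n+1}=1$. For $0\le j\le j'\le n+1$, define
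$$A^{j,j'}_v=\big\{(\zeta,\boldsymbol\zeta):\ \zeta\in S_{v,\,(t_j+t_{j'})/2}\big\},$$
$$B^{j,j'}_v=\big\{(\zeta,\boldsymbol\zeta):\ t_j<\beta_i(v,\zeta)<t_{j'}\text{ for some }i\big\}.$$
These are finitely many tame families of subsets of $Z^{1+L}$, with parameter $v\in\mathbb R^{p-1}$.

*Locating the parameter.* Let $P=\nu\otimes\mu^{\otimes\ell}$ and $Q=\mu^{\otimes(1+\ell)}$. Suppose that $S=S_{v,t^*}$ satisfies $|P(S)-Q(S)|>\delta$.

Let $\sigma$ be the average over $i$ of the laws of $\beta_i(v,\zeta)$ for $\zeta\sim Q$. Draw $\boldsymbol\zeta\sim Q^{\otimes L}$. Call it *good* if, for every interval $I$, the fraction of $t_1,\dots,t_n$ lying in $I$ is within $\eta$ of $\sigma(I)$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to each $\beta_i$. It lets us fix $L$, depending only on $K$ and $\eta$, so that $\boldsymbol\zeta$ is good with probability at least $1-\eta$.

Let $\kappa=\sigma((0,t^*))$. We choose $j,j'$ independently of $\boldsymbol\zeta$, distinguishing two cases.

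- If $\sigma(\{t^*\})\ge3\eta$, take $j=j'=\lfloor n(\kappa+\eta)\rfloor+1$. For good $\boldsymbol\zeta$, fewer than $j$ of the numbers are below $t^*$, and at least $n(\kappa+2\eta)\ge j$ are at most $t^*$. Hence $t_j=t_{j'}=t^*$.
- Otherwise, take $j=\max\{0,\lfloor n(\kappa-\eta)\rfloor\}$ and $j'=\min\{n+1,\lfloor n(\kappa+4\eta)\rfloor+1\}$. For good $\boldsymbol\zeta$, we have $t_j<t^*<t_{j'}$. The interval $(t_j,t_{j'})$ contains at most $j'-j-1\le6\eta n$ of the numbers, so its $\sigma$-measure is at most $7\eta$.

*Conclusion.* Write $A=A^{j,j'}_v$ and $B=B^{j,j'}_v$, and let $\boldsymbol\zeta$ be good. In both cases, the slice of $B$ over $\boldsymbol\zeta$ has $Q$-measure at most $7K\eta$. This slice also contains the symmetric difference between $S$ and the slice of $A$, since membership in $S_{v,t}$ is constant on any interval of values $t$ without boundary points.

Set $\bar P=P\otimes Q^{\otimes L}$ and $\bar Q=Q^{\otimes(1+L)}$, so that $\Delta_A=|\bar P(A)-\bar Q(A)|$, and similarly for $B$. We obtain $\bar Q(B)\le8K\eta$, and
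$$|\bar Q(A)-Q(S)|\le\bar Q(B)+\eta\le9K\eta,$$
$$|\bar P(A)-P(S)|\le\bar P(B)+\eta\le\Delta_B+9K\eta .$$
Thus $\delta<\Delta_A+\Delta_B+18K\eta=\Delta_A+\Delta_B+\delta/2$, and one of $\Delta_A,\Delta_B$ exceeds $\delta/4$. ∎

The second lemma is a finite form of the classical fact that almost periodic functions are approximated by finite-dimensional representations.

**Lemma 12.** *Let $\mathcal F$ be a set of functions on $G$ that is closed under all the $L_h$ and has a $t$-net of size $M$. There is $\Sigma\subseteq\mathrm{Irr}(G)$ with $\sum_{\pi\in\Sigma}d_\pi\le4M^2$ such that:*

- *$\|f-f_\Sigma\|\le6t$ for every $f$ in the convex hull of $\mathcal F$.*
- *For each $\pi\in\Sigma$, some $f\in\mathcal F$ has $d_\pi\|\hat f(\pi)\|^2\ge t^2/(4M^2)$.*

*Proof.* Let $f$ belong to the net. By the pigeonhole principle, there is $H\subseteq G$ of density at least $1/M$ such that the translates $L_hf$, for $h\in H$, are pairwise within distance $2t$.

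Put $A_\pi=\mathbb E_{h\in H}\pi(h)$. Parseval's identity for $\mathbf 1_H$ gives $\sum_\pi d_\pi\|A_\pi\|^2\le M$. Hence the set $\Sigma(f)=\{\pi:\|A_\pi\|_{\rm op}\ge1/2\}$ has total dimension at most $4M$.

Let $f'=f-f_{\Sigma(f)}$ and $h_0\in H$. Fourier projections commute with translations, so
$$2t\ge\|L_{h_0}f'-\mathbb E_{h\in H}L_hf'\|\ge\|f'\|-\tfrac12\|f'\| .$$
Therefore $\|f'\|\le4t$.

Let $\Sigma_0$ be the union of the sets $\Sigma(f)$ over the net. Its total dimension is at most $4M^2$, and $\|f-f_{\Sigma_0}\|\le5t$ for all $f\in\mathcal F$. Obtain $\Sigma$ by removing from $\Sigma_0$ the harmonics that violate the second condition. This changes each projection by at most $t$. The resulting bound extends to the convex hull by the triangle inequality. ∎

*Proof of Theorem 6.* Apply Lemma 11 to the family $(S_u)$, with $\ell=0$ and tolerance $\delta/2$. We obtain tests $T_1,\dots,T_r$. By adding dummy variables, we may assume that they lie in a common space $\Omega^{1+\ell}$. With $\gamma=4^{-p}\delta/2$,
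$$\mathrm{dist}_\varphi(\nu,\mu)>\delta/2\quad\Longrightarrow\quad\max_i\Delta_{T_i}(\nu,\mu)>\gamma .\tag{2}$$

Each factor $\Omega=\mathbb R^d\times\mathbb R^d$ has an $x$-block and a $y$-block. Let $\mathcal T$ consist of the following subsets of $(\mathbb R^d)^{1+\ell}$:

- the slices of the $T_i$ obtained by fixing all the $x$-blocks, or all the $y$-blocks;
- the slices obtained by fixing all blocks but one, regarded as conditions on the first vector;
- the whole space.

This is a tame family. Let $V\geq1$ bound its VC dimension, and define $t>0$ by $36t^2=\delta\gamma^2/(4r)$. None of these objects depends on $G$, $x$ or $y$.

*A family of bounded entropy.* For $i\le r$ and $e=(e_0,\dots,e_\ell)\in G^{1+\ell}$, define
$$f_{i,e}(c)=(\nu_{e_0c}\otimes\dots\otimes\nu_{e_\ell c})(T_i).$$
The set $\mathcal F$ of these functions is closed under all the $L_h$. For uniform $h_j\in G$, the pair $(e_jh_j^{-1},h_jc)$ is uniform among the pairs with product $e_jc$. Therefore
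$$f_{i,e}(c)=\mathbb E_{h_0,\dots,h_\ell}\ \mathbf 1_{T_i}\Big(\big(x(e_jh_j^{-1}),\,y(h_jc)\big)_{j=0}^{\ell}\Big).\tag{3}$$
The $x$-blocks do not depend on $c$, so $f_{i,e}$ is an average of $\mathcal T$-probes of $y$. Using the pairs $(e_jch_j^{-1},h_j)$ instead, it is also an average of $\mathcal T$-probes of $x$.

Fix $h_0,\dots,h_\ell$ and let $i,e$ vary. The integrands of (3) are pull-backs of members of $\mathcal T$ along the single map $c\mapsto(y(h_jc))_j$. They thus form a class of VC dimension at most $V$, whose width is at most $C\sqrt V$. A supremum of averages is at most the average of the suprema, so $w(\mathcal F)\le C\sqrt V$. By Sudakov's inequality, $\mathcal F$ has a $t$-net of size $M\le\exp(CV/t^2)$.

Let $\Sigma$ be given by Lemma 12. Set $\rho=\bigoplus_{\pi\in\Sigma}\pi$, or let $\rho$ be trivial if $\Sigma$ is empty. Its dimension is at most $4M^2$.

*Item 1.* For a normal subgroup $N$, put $\mu_c=\mathbb E_{e\in N}\nu_{ec}$ and
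$$F_i^N(c)=(\nu_c\otimes\mu_c^{\otimes\ell})(T_i).$$
This is the average of $f_{i,e}$ over $e_1,\dots,e_\ell\in N$, with $e_0=1$. So it lies in the convex hull of $\mathcal F$. Since $\mu_c$ is constant on cosets of $N$, and the expression is linear in $\nu_c$, we have $E_NF_i^N(c)=\mu_c^{\otimes(1+\ell)}(T_i)$. Hence
$$\Delta_{T_i}(\nu_c,\mu_c)=\big|F_i^N(c)-E_NF_i^N(c)\big| .\tag{4}$$

Now take $N=\ker\rho$, so that $\mu_c=\nu_c^\rho$. Every $\pi\in\Sigma$ is trivial on $N$, which gives $\|F_i^N-E_NF_i^N\|\le6t$. By (2), (4) and Chebyshev's inequality, the fraction of elements $c$ with $\mathrm{dist}_\varphi(\nu_c,\nu_c^\rho)>\delta/2$ is at most $36rt^2/\gamma^2=\delta/4$. Since $\mathrm{dist}_\varphi\le1$, item 1 follows.

*Item 2.* If $\Sigma$ is empty, use the constant probe. Otherwise, let $\pi\in\Sigma$, and choose $f\in\mathcal F$ as in the second condition of Lemma 12. A change of variables gives $\mathbb E_gf(gbk)\pi(g)^\dagger=\pi(b)\pi(k)\hat f(\pi)$. Multiply on the right by $\hat f(\pi)^\dagger\pi(k)^\dagger$ and average over $k$. By Schur's lemma,
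$$\pi(b)=\frac{d_\pi}{\|\hat f(\pi)\|^2}\ \mathbb E_{g,k}\ f(gbk)\,\pi(g)^\dagger\hat f(\pi)^\dagger\pi(k)^\dagger .$$
The function $b\mapsto f(gbk)$ is an average of $\mathcal T$-probes of $y$.

Choosing also $\pi\in\Sigma$ at random, we obtain a random probe $s$ and a random matrix $C_*$ such that $\rho(b)=\mathbb E[s(b)C_*]$ for all $b$. The norm of $C_*$ is $|\Sigma|\,d_\pi/\|\hat f(\pi)\|$, which is at most a constant $R$ depending only on $M$ and $t$. The mean of $n$ independent copies of $s(b)C_*$ has expected squared error at most $R^2/n$ for each $b$. Some realization therefore attains this bound on average over $b$. The argument for $x$ is identical.

*Item 3.* If the trivial representation satisfies item 1, we replace $\rho$ by it, and all the items hold. Suppose that it does not, and let $\mu=\mathbb E_c\nu_c$. Then $\mathrm{dist}_\varphi(\nu_c,\mu)>\delta/2$ for more than a fraction $\delta/2$ of the elements $c$.

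By (2) and (4) with $N=G$, some $F=F_i^G$ has variance greater than $\delta\gamma^2/(2r)=72t^2$. The harmonics outside $\Sigma$ carry at most $36t^2$ of this variance. Hence some non-trivial $\pi\in\Sigma$ has $\|\hat F(\pi)\|\ge3t/M$. On the other hand,
$$\hat F(\pi)=\mathbb E_{a,b}\ \mathbb E_{\boldsymbol\omega\sim\mu^{\otimes\ell}}\ \mathbf 1_{T_i}\big(x(a),y(b),\boldsymbol\omega\big)\,\pi(b)^\dagger\pi(a)^\dagger .$$
By the triangle inequality and unitarity, fixing suitable $a$ and $\boldsymbol\omega$ gives a single-token probe $s'$ of $y$ with $\|\hat s'(\pi)\|\ge3t/M$. Fixing $b$ and $\boldsymbol\omega$ does the same for $x$.

All the constants are bounded in terms of $\varphi$ and $\delta$, so a suitable $D$ exists. ∎

### A.2 Proof of Corollary 7

Choose $J$ with $(1-\delta/3)^J\le\delta/3$. Consider the sets
$$\{\omega:\ \Lambda(\theta,z,\omega)>\Lambda(\theta,z',\omega)\text{ for all }z'\in Z\},$$
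where $\theta$ and $z$ are arbitrary and $Z$ has at most $J$ elements. They form a tame family. Apply Theorem 6 to its indicator function with tolerance $\delta/3$, and let $N=\ker\rho$.

Draw $c$ uniformly from $G$, and then $c_1,\dots,c_J$ independently and uniformly from $Nc$. Let $S$ be the set of inputs on which the logit of $\lambda(c)$ exceeds that of every $\lambda(c_j)\ne\lambda(c)$. It contains all the inputs classified as $\lambda(c)$. Therefore
$$\text{accuracy}\le\mathbb E\,\nu_c(S)\le\mathbb E\,\nu_c^\rho(S)+\delta/3 .$$

Given the coset $Nc$, a sample $\omega\sim\nu_c^\rho$ is independent of $c,c_1,\dots,c_J$. Fix the coset and $\omega$, and order the labels by decreasing logit, breaking ties arbitrarily. Let $p_k$ be the frequency of the label $k$ in the coset, and let $P_k$ be the total frequency of the earlier labels.

For $\omega\in S$ to hold, no $c_j$ may have a label earlier than $\lambda(c)$. This has probability $\sum_kp_k(1-P_k)^J$. The labels with $P_k\le\delta/3$ contribute at most $\delta/3+\max_kp_k$, and the others at most $\delta/3$. Finally, the average of $\max_kp_k$ over the cosets is $\mathrm{Acc}_\lambda(\rho)$. ∎

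### A.3 Proof of Corollary 8

Item 2 clearly implies item 1.

Assume item 1. By Corollary 7 with $\delta=\epsilon/2$, each $G\in\mathcal G$ has a normal subgroup $N$ of order $n\le2/\epsilon$ such that $G/N$ embeds in $\mathrm U(D)$. Let $G_1$ be the preimage of the commutative subgroup given by Jordan's theorem. It has bounded index and at most $D+n$ generators.

The commutators of $G_1$ lie in $N$, so its conjugacy classes have at most $n$ elements. Its center $Z$ therefore has index at most $n^{D+n}$ in $G_1$. Since $Z/(Z\cap N)$ embeds in $\mathrm U(1)^D$, the group $Z$ has at most $D+n$ generators. So $Z$ has a faithful representation of that dimension. Inducing it to $G$ proves item 3.

Assume item 3. By Jordan's theorem, $G$ has a subgroup $H\simeq C_{n_1}\times\dots\times C_{n_r}$, with $r$ and the index bounded. Write $a=\alpha h$ and $b=h'\beta$, where $h,h'\in H$ and $\alpha,\beta$ are coset representatives. Let $x(a)$ consist of a one-hot code for $\alpha$ and the integer coordinates of $h$. Define $y(b)$ similarly. For integers $z$ and $k$,
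$$\mathbf 1[z\ge k]=\mathrm{ReLU}(z-k+1)-\mathrm{ReLU}(z-k).\tag{5}$$
Hence boundedly many neurons compute the coordinate vector $z$ of $hh'$, the indicator $I_{\alpha,\beta}$ of each pair of representatives, and the products
$$I_{\alpha,\beta}\,z_i=\mathrm{ReLU}\big(z_i-n_i(1-I_{\alpha,\beta})\big).$$

Define the logit of $c$ as a sum over all pairs $(\alpha,\beta)$. If $\alpha^{-1}c\beta^{-1}$ lies in $H$ and has coordinates $z'$, the summand is $I_{\alpha,\beta}(2\langle z,z'\rangle-|z'|^2)$. Otherwise, it is $-I_{\alpha,\beta}$. The logit of $ab$ equals $|z|^2$, and every other logit is smaller. After padding, the architecture does not depend on $G$. ∎

### A.4 Proof of Theorem 9

For a function $f\colon G\to\mathbb R$, call $c$ an *$e$-descent* if $f(ec)\le f(c)$. We first show that functions in a low-dimensional space have many descents, for most steps $e$.

**Lemma 13.** *Let $p$ be prime, $w\colon\mathbb Z/p\mathbb Z\to\mathbb R^d$ and $\eta>0$. There are at most $C^d\eta p$ steps $e\ne0$ for which some function $\langle\zeta,w(\cdot)\rangle$, with $\zeta\in\mathbb R^d$, has fewer than $\eta p$ $e$-descents.*

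*Proof.* We may assume that $\eta\le0.03$. Suppose that $f=\langle\zeta,w\rangle$ has fewer than $\eta p$ $e$-descents. The cycle $0,e,2e,\dots$ then splits into fewer than $\eta p$ strictly increasing runs. So every level set of $f$ has density below $\eta$, and some set $S=\{f>t\}$ has density in $[0.4,0.5]$. The cycle can leave $S$ only at a descent. Hence $S$ differs from $S-e$ on a set of density at most $2\eta$.

By Haussler's bound, there is a list of at most $C^d$ sets of density in $[0.4,0.5]$, independent of $e$, such that $S$ differs from some listed set $S_0$ on density at most $0.03$. Let $J=\lfloor0.03/\eta\rfloor$. For $1\le j\le J$, the sets $S_0$ and $S_0-je$ differ on density at most $0.12$. Equivalently,
$$\sum_{k\ne0}|\hat{\mathbf 1}_{S_0}(k)|^2\,\big|\exp(2\pi i\,jke/p)-1\big|^2\le0.12 .$$

If $ke/p$ is at distance at least $1/J$ from $\mathbb Z$, the last factor has average at least $1$ over $j$. On the other hand, $\sum_{k\neq0}|\hat{\mathbf 1}_{S_0}(k)|^2\ge0.24$. So at least half of this mass lies on frequencies $k$ for which $ke/p$ is within $1/J$ of $\mathbb Z$.

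Each $k\ne0$ has this property for at most $2p/J$ steps $e\ne0$. By Markov's inequality, each listed set serves at most $4p/J=O(\eta p)$ steps. ∎

*Proof of Theorem 9.* We first find polyhedra $X,Y\subseteq\mathbb R^d$ such that the network is affine on $X\times Y$. Process the neurons in feed-forward order. On the current product, the next pre-activation has the form $f(x)+f'(y)$, with $f,f'$ affine. Let $t,t'$ be medians of $f,f'$ over the tokens retained so far. If $t+t'\ge0$, impose $f\ge t$ and $f'\ge t'$. Otherwise, impose the reverse inequalities. In the end, $A=x^{-1}(X)$ and $B=y^{-1}(Y)$ have density at least $\alpha=2^{-m}$, and $s=\mathbf 1_B$.

*Monotonicity.* On $A\times B$, the logit of $c$ has the form $\langle w(c),x(a)\rangle+\psi_c(b)$. Let $e\ne1$, let $a,ea\in A$, and let $b\in B$. The class $ab$ beats $eab$ on the input $(a,b)$, and loses to it on $(ea,b)$. Adding the two inequalities gives
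$$\big\langle x(ea)-x(a),\,w(eab)-w(ab)\big\rangle>0 .$$
Let $U_{e,a}$ be the set of $e$-descents of $\langle x(ea)-x(a),w(\cdot)\rangle$ when $e\ne1$ and $a,ea\in A$. Let it be empty otherwise. We have shown that
$$s(a^{-1}c)=0\quad\text{for all }c\in U_{e,a}.\tag{6}$$

*Many descents.* Let $N$ be the common kernel of the harmonics with $\|\hat s(\pi)\|_{\rm op}\ge\tau$, where $\tau$ is chosen below. Suppose that $N$ has a solvable subgroup of order at least $R=4/\alpha$. By Cauchy's theorem, or by following a composition series, $N$ has a subgroup $H$ whose order is either a prime at least $R$, or lies in $[R,R^2]$.

Let $\eta=\min\{R^{-2},\alpha/(4C^d)\}$, with $C$ as in Lemma 13, and fix a coset $Hc$. We claim that, for all but a fraction $\alpha/2$ of the elements $e\in H$, we have $e\neq1$ and every function $\langle\zeta,w\rangle$ has $e$-descents of density at least $\eta$ in $Hc$. For prime order, this follows from Lemma 13. For $|H|\le R^2$, it holds because a maximizer on the coset is a descent.

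Set $\bar s=E_Ns\geq0$ and
$$\Phi(e)=\mathbb E_{a,c}\ \mathbf 1[c\in U_{e,a}]\ \bar s(a^{-1}c).$$
Since $N$ is normal, $\bar s(a^{-1}c)$ depends only on the cosets $Ha$ and $Hc$. Let $\alpha_a$ be the density of $A$ in $Ha$. Averaging first within these cosets, and then using convexity, we get
$$\mathbb E_{e\in H}\,\Phi(e)\ge\eta\ \mathbb E_{a,c}\big[\alpha_a(\alpha_a-\alpha/2)\,\bar s(a^{-1}c)\big]\ge\eta\alpha^3/2 .\tag{7}$$

*Contradiction.* By (6), we may replace $\bar s$ by $r=\bar s-s$ in the definition of $\Phi(e)$. We have $|r|\le1$, and $\|\hat r(\pi)\|_{\rm op}<\tau$ for all $\pi$.

For fixed $e$, the sets $U_{e,a}$ have VC dimension at most $d+1$. Let $\epsilon=\eta\alpha^3/8$. By Haussler's bound, each of them differs on density at most $\epsilon$ from one of $M\le(C/\epsilon)^{d+1}$ fixed sets. Group the elements $a$ accordingly, and apply (1) to each group. This gives $\Phi(e)\le\epsilon+M\tau$.

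Any $\tau\le\epsilon/M$ now contradicts (7). Since $\epsilon=2^{-O(m+d)}$, we may take $\tau=2^{-O(d(m+d))}$. ∎

### A.5 Proof of Proposition 10

Using (5), extract the binary digits $\beta$ of $b$, starting from the most significant. Starting from $z=0$, at each digit replace $z$ by $2z+\beta a$, where $\beta a=\mathrm{ReLU}(a-q(1-\beta))$. The result is less than $3q$, so two comparisons reduce it modulo $q$. After $O(\log q)$ neurons, we have $z=ab\bmod q$. The logits $2cz-c^2$ are uniquely maximized at $c=z$. This proves item 1.

For item 2, a probe has the form
$$s(b)=\mathbf 1\big[(\lambda_1b\bmod q,\dots,\lambda_kb\bmod q)\in X\big].$$
We extend it to $b=0$ by the same formula, and set $\chi(0)=0$. By the pigeonhole principle, there is $v\in\mathbb F_q^\times$ such that each $\lambda_iv$ is congruent to an integer $m_i$ with $|m_i|=O(q^{1-1/k})$.

As $b$ runs through $0,v,2v,\dots$, the $i$-th coordinate changes by $m_i$ at each step, except at $|m_i|$ wrap-arounds. The sequence of vectors thus splits into $O(q^{1-1/k})$ straight runs. By tameness, $s$ changes value a bounded number of times on each run. Therefore
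$$\mathbb E_b\,|s(b+v)-s(b)|=O(q^{-1/k}).$$

For $1\le J<q$, shifting $b$ by $v,\dots,Jv$ and applying the Cauchy–Schwarz inequality gives
$$\big|\mathbb E_b\,s(b)\chi(b)\big|\le O(Jq^{-1/k})+\Big(\mathbb E_b\Big|\frac1J\sum_{j=1}^J\chi(b+jv)\Big|^2\Big)^{1/2}.$$
Since $\sum_b\chi(b)\overline{\chi(b+h)}=-1$ for $h\ne0$, the last term is at most $J^{-1/2}$. Taking $J=\lfloor q^{2/(3k)}\rfloor$ proves item 2. ∎
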